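# Replacing Mixed Policies by Gates in Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions from constrained reinforcement learning (RL) to scalar RL usually return a mixed policy. For $m$ measurements, this can be $m+1$ policies and a coin that is tossed once and remembered throughout the episode. We show that, in discounted MDPs with finitely many actions, the coin can be replaced by any atomless scalar signal, called a gate. At each step, $m$ thresholds on the gate select the acting policy. When the gate is a feature of the state, the result is deterministic and stationary.

First, if an RL oracle is optimal from every state, a gated combination of $m+1$ of its answers approximates any achievable measurement vector arbitrarily well. Second, finding such a combination can require $2^{\Omega(m)}$ queries to the MDP. Third, action masks remove this obstacle. Suppose that the gate has bounded density, the oracle accepts masks and a start distribution, and policy evaluation is accurate under every policy's state distribution. We then reach distance $\epsilon$ from a feasible convex target with $m+1$ policies and $m$ critics. The number of oracle calls is $m^2$ times logarithmic factors, and the oracle and evaluation need only inverse-polynomial accuracy. None of these bounds depends on the size of the state space.

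## 1 Introduction

Requirements on safety, cost or coverage can be expressed by asking that the expected value of an $m$-dimensional measurement lie in a convex set. A convenient way to meet them is to call an existing RL algorithm on scalar combinations of the measurements (Le et al., 2019; Miryoosefi et al., 2019). The C2RL method (Anonymous; Cai et al., 2021) does this while keeping only $m+1$ of the policies it receives.

These methods output a lottery over policies. The outcome of the lottery must be remembered, so the controller is not a function of the state. Redrawing at every step with the same weights does not preserve the guarantee. Each policy changes the states that the others encounter, and the measurement vector is no longer linear in the weights. Convex averaging and Carathéodory's theorem then cease to apply.

We ask whether the lottery can be removed without losing either the bound $m+1$ or the black-box use of RL. We replace it by a *gate* $u(s)\in[0,1)$, cut $[0,1)$ into $m+1$ intervals, and assign one policy to each. The gate may be a noisy sensor coordinate, a fresh random number, or a clock with jitter. For discounted MDPs with finitely many actions, we prove the following.

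- **Existence (Theorem 4.1).** For every atomless gate, $m+1$ answers of an oracle that is optimal from every state suffice. They attain each point in the relative interior of the achievable set exactly, and each other point to any accuracy.
- **Hardness (Theorem 4.2).** If the oracle can only be run on the original MDP, finding a gated combination of its answers can take exponentially many queries.
- **An efficient reduction (Theorem 4.4).** If the gate has bounded density and the oracle accepts action masks and a start distribution, $\widetilde O(m^2)$ calls suffice. The oracle need only be near-optimal from that start distribution. The method also needs $m$ accurate critics. Theorem 4.6 dispenses with critics at the price of more policies.

**Table 1.** Methods reaching Euclidean distance $\epsilon$ from the target. Dependence on the horizon, the measurement scale and the gate's density is suppressed.

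| Method | Output | Main requirement | Oracle calls | Policies in output |
|---|---|---|---|---|
| Miryoosefi et al. (2019) | Mixed | Scalar RL oracle | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| C2RL | Mixed | Scalar RL oracle | $O(\epsilon^{-2})$ | $m+1$ |
| Feinberg & Piunovskiy (2019) | Deterministic, stationary | Atomless MDP | Existence only | Not applicable |
| Theorem 4.1 | Gated | Optimality from all states | Existence only | $m+1$ |
| Theorem 4.4 | Gated | Masks, start distributions, critics | $O(m^2\log^2(m/\epsilon))$ | $m+1$ |
| Theorem 4.6 | Gated | Masks, start distributions | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |

## 2 Related Work

For one constraint, Beutler & Ross (1985) obtain an optimal average-reward policy by tossing a fixed coin between two Lagrangian-optimal policies at every step. Theorem 4.1 is a discounted counterpart for any number of constraints and any atomless gate. Its use of topology to bound the number of intervals is in the spirit of Hobby & Rice (1965).

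A mixed policy can be converted to a stationary one through its occupancy measure (Altman, 1999), and Feinberg & Rothblum (2012) study the reverse conversion. These constructions use information about individual states. Kitamura et al. (2024, Appendix A.4) point out that simply averaging the policies loses the guarantee. Optimizing over stepwise mixtures of arbitrary policies is NP-hard (Banijamali et al., 2019). In Theorem 4.2, the policies are exactly optimal and a solution is guaranteed to exist.

Entropy regularization yields a single stochastic policy (Ying et al., 2022), but changes the problem given to the RL algorithm. A rapidly oscillating function of a gate can imitate such a policy. The number of thresholds in Theorems 4.1 and 4.4 does not grow with the accuracy. McMahan (2024) computes deterministic policies for tabular problems by augmenting the state with value demands.

The closest work is Feinberg & Piunovskiy (2019). Extending Dvoretzky et al. (1951), they prove that deterministic stationary policies attain every achievable vector in atomless discounted MDPs, with more general action spaces than ours. Our main algorithm borrows their geometric strategy: fix actions on a growing set of states until the target reaches the boundary, then pass to a submodel of optimal actions. Their argument is an existence proof involving exact faces. Ours is an oracle algorithm whose errors add, rather than compound, over the $m$ stages.

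Filtering actions with a slack appears in lexicographic MDPs (Wray et al., 2015). Our distance subroutine is a standard cutting-plane construction; see Halbey et al. (2026) for its history.

## 3 Preliminaries

An MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, an initial distribution $\beta$, a transition kernel $P$, and a bounded measurable measurement $c(s,a)\in\mathbb R^m$. Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. Policies may be randomized and history dependent. A *pure* policy is a measurable map $\mathcal S\to\mathcal A$. Write
$$c(\mu)=\mathbb E_\mu\sum_{t\ge0}\gamma^t c(s_t,a_t),$$
and let $Q$ bound the Euclidean norm of this expectation for every policy and starting state. The target $\Omega\subset\mathbb R^m$ is closed and convex, and we assume that some policy has $c(\mu)\in\Omega$.

A *mask* $M$ measurably assigns a nonempty set $M(s)\subset\mathcal A$ of allowed actions to each state. Let $K_M$ be the set of measurement vectors of policies that obey $M$, and let $K$ be the set without a mask. These sets are convex.

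For the scalar cost $\langle\lambda,c\rangle$, let $V^\pi,q^\pi$ be the value and action-value functions of a pure policy $\pi$. Let $V^*,q^*$ be the minimal ones under the mask in force. For either pair $(V,q)$, telescoping gives the performance difference identity (Kakade & Langford, 2002)
$$\langle\lambda,c(\mu)\rangle-\mathbb E_\beta V=\mathbb E_\mu\sum_{t\ge0}\gamma^t\big(q(s_t,a_t)-V(s_t)\big).\tag{1}$$
If two policies take the same actions before a stopping time $T$, conditioning at $T$ gives
$$\|c(\mu)-c(\mu')\|\le 2Q\,\mathbb E\gamma^T.\tag{2}$$

A *gate* is a measurable map $u:\mathcal S\to[0,1)$. Given pure policies $\pi_0,\dots,\pi_k$ and thresholds $0=\theta_0\le\dots\le\theta_{k+1}=1$, their *gated combination* is the pure policy
$$s\mapsto\pi_i(s)\quad\text{when }u(s)\in[\theta_i,\theta_{i+1}).$$
For an interval $I$, let $T_I$ be the first time that $u(s_t)\in I$, and define
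$$\omega(\sigma)=\sup_\mu\ \sup_{|I|\le\sigma}\mathbb E_\mu\gamma^{T_I}.$$
The gate is *atomless* if $\omega(\sigma)\to0$ as $\sigma\to0$. It is *$L$-regular* if $\omega(\sigma)\le L\sigma$ for all $\sigma$. For atomlessness, it suffices that each $u(s_t)$ has no atoms under uniformly random actions, because any policy's law at time $t$ is at most $|\mathcal A|^t$ times that law.

We may append to the state a signal that affects neither the original transitions nor the measurements. This leaves $K$ unchanged, and optimal policies remain optimal. The definition therefore covers the following cases.

| Gate | $L$ | Gated combination of policies of the original MDP |
|---|---|---|
| State feature with density at most $D$ under $\beta$ and every $P(\cdot\mid s,a)$ | $DH$ | Deterministic stationary policy |
| One uniform number per episode | $1$ | Mixed policy |
| *Fresh noise*: an independent uniform $\xi_t$ at each step | $H$ | Stationary policy with state-independent mixing weights |
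| Clock $1-\gamma^t+(1-\gamma)\gamma^t\xi_t$ | $H$ | Policies run in succession, randomizing only at handovers |

## 4 Approach, Algorithm and Analysis

We first show that sparse gated solutions exist and that they can be hard to find. We then give the algorithm and its analysis.

### 4.1 Gated Combinations of Oracle Policies

**Theorem 4.1 (Existence).** *Let the gate be atomless. For each unit vector $\lambda$, suppose that an oracle returns a pure policy $\pi_\lambda$ satisfying, in the unmasked MDP,*
$$q^*_\lambda(s,\pi_\lambda(s))-V^*_\lambda(s)\le\delta\quad\text{for all }s.$$
*Fix any pure policy $\pi_0$. For every $z\in K$ and $\eta>0$, some gated combination $\pi$ of $\pi_0$ and at most $m$ oracle answers satisfies*
$$\|c(\pi)-z\|\le H\delta+\eta.$$
*If $\delta=0$, one can have $c(\pi)=z$ whenever $z$ is in the relative interior of $K$ or the oracle has finitely many possible answers.*

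The last case includes every finite MDP with an appended signal that the oracle ignores. The proof is in Appendix A. Switching among policies that are nearly optimal for the same cost keeps them nearly optimal. This controls the boundary of a continuous family of gated policies, and Brouwer's theorem fills its interior.

The count $m+1$ is necessary, by the one-step example of C2RL. Its actions have measurements $0,e_1,\dots,e_m$, and an interior target requires all $m+1$ constant policies.

Optimality from $\beta$ alone is not enough. Let a first action select a left or right corridor. Repeating that action gives discounted measurement $e_1$ or $e_2$, respectively, and the other action gives $0$. An oracle optimal from $\beta$ may return only "always left", "always right", and a policy that errs in both corridors. With fresh noise, their combinations have values $(pw_1,(1-p)w_2)$, where $p$ is the probability of the left corridor and $w_1+w_2\le1$. The product of the coordinates is at most $1/16$, so the achievable point $(1/2,1/2)$ is missed.

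### 4.2 A Lower Bound Without Masks

**Theorem 4.2 (Exponential Search).** *There are absolute constants $c_1,c_2>0$ with the following property. For every large $m$, there is a family of feasible problems with $m+1$ actions, $Q=1$, $H=O(m\log m)$, a singleton target and the fresh-noise gate, together with an oracle that is optimal from every state.*

*Consider a randomized algorithm that calls this oracle freely, without masks, and queries the transition law and measurement at state–action pairs of its choice. It outputs a gated combination of any number of oracle answers. If, on every problem in the family, its output is within $c_1/m^2$ of the target with probability at least $1/2$, then it makes at least $2^{c_2m}$ queries in the worst case.*

The proof is in Appendix B. The MDP estimates the mixing weights from the agent's actions and distorts them by rejection sampling. Undoing the distortion amounts to finding a fixed point of an arbitrary Lipschitz map.

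### 4.3 The Main Algorithm

We now let each policy be trained with the earlier choices in place. Fix $0<\delta\le Q$ and assume two primitives.

**RL oracle.** Given a mask $M$, a vector $\lambda$ with $\|\lambda\|\le1$ and a start distribution $\nu$, the call $\mathtt{Oracle}(M,\lambda,\nu)$ returns a pure policy $\pi$ obeying $M$ with
$$\mathbb E_\nu(V^\pi-V^*)\le\delta.\tag{3}$$
No optimality is required from other start distributions.

**Policy evaluation.** For a returned policy $\pi$, we can estimate $c(\pi)$ within $\delta$. We can also obtain a measurable critic $\hat q$ whose error $e(s)=\max_a|\hat q(s,a)-q^\pi(s,a)|$ satisfies
$$\mathbb E_\mu\sum_t\gamma^te(s_t)\le H\delta\quad\text{for every policy }\mu.\tag{4}$$
A uniform error of $\delta$ suffices. So does an $L_1(\rho)$ error of $\delta/D$, if $\beta$ and all transition laws have density at most $D$ with respect to $\rho$. The critic estimates $q^\pi$, and need not be close to $q^*$.

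For a subspace $E$, let $\|x\|_E$ be the norm of the projection of $x$ onto $E$. Let $\operatorname{dist}_E$ be the corresponding distance.

**Lemma 4.3 (Nearest Point).** *For $\|z\|\le2Q$, a procedure $\mathtt{Nearest}(M,E,z)$ uses $O(m\log(2Q/\delta))$ oracle calls and returns a mixed policy $\mu$ obeying $M$, a vector $\hat x$, and $D=\|\hat x-z\|_E$, such that*
$$\|\hat x-c(\mu)\|\le\delta,\qquad D\le\operatorname{dist}_E(z,K_M)+3\delta.$$
*If $D>3\delta$, it also returns a unit vector $v\in E$ with $\langle v,x-z\rangle>0$ for all $x\in K_M$. With the same number of calls, one can find $z_0$ within $\delta$ of $K$ and within $3\delta$ of $\Omega$.*

Each stage has two steps. The *freezing step* imposes the current policy on a growing interval of gate values, until the target lies just outside the achievable set. The *filtering step* removes actions that are bad in the separating direction. The achievable set then becomes thin in that direction while staying close to the target.

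**Algorithm 1: Freeze and Filter**

*Input:* a gate $u$, accuracy $\delta$ and resolution $\sigma$.

*Initialize:* $\kappa=5\sqrt{Q\delta}$, $M_0\equiv\mathcal A$, a constant policy $\pi_0$, $\theta_0=0$, $E_0=\mathbb R^m$, and $z_0$ from Lemma 4.3.

For $k=0,\dots,m-1$:

1. For $\tau\in[\theta_k,1]$, define $M_k^\tau(s)=\{\pi_k(s)\}$ if $u(s)<\tau$, and $M_k^\tau(s)=M_k(s)$ otherwise. Call $\tau$ *low* if $\mathtt{Nearest}(M_k^\tau,E_k,z_k)$ reports $D\le4\delta$, and *high* otherwise.
2. If $1$ is low, return $\pi_k$.
3. **Freeze.** Bisect $[\theta_k,1]$ until a low $\tau^-$ and a high $\tau^+$ are at most $\sigma$ apart. Set $\theta_{k+1}=\tau^+$ and $B=M_k^{\tau^+}$. Let $\mu$ and $v_{k+1}$ be the policy and direction returned at $\tau^+$.
4. Let $\nu=(1-\gamma)\sum_t\gamma^t\Pr_\mu(s_t\in\cdot)$. Set $\pi_{k+1}=\mathtt{Oracle}(B,v_{k+1},\nu)$, and obtain its critic $\hat q_{k+1}$.
5. **Filter.** Set
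$$M_{k+1}(s)=\{a\in B(s):\hat q_{k+1}(s,a)\le\hat q_{k+1}(s,\pi_{k+1}(s))+\kappa\}.$$
6. Let $z_{k+1}$ be the vector returned by $\mathtt{Nearest}(M_{k+1},E_k,z_k)$. Set $E_{k+1}=E_k\cap v_{k+1}^\perp$.

If the loop ends, return $\pi_m$.

### 4.4 Convergence and Sparsity

**Theorem 4.4 (Efficient Reduction).** *Assume the oracle and evaluation guarantees of Section 4.3, and let $\sigma\in(0,1]$ satisfy $2Q\omega(\sigma)\le\delta$. Algorithm 1 makes*
$$O\big(m^2\log(2Q/\delta)\log(2/\sigma)\big)$$
*oracle calls and uses at most $m$ critics. Its output $\pi$ is a gated combination of at most $m+1$ pure policies, and*
$$\operatorname{dist}(c(\pi),\Omega)\le41\,mH\sqrt{Q\delta}.$$

For an $L$-regular gate and $\epsilon\le Q$, take $\delta=\epsilon^2/(41^2m^2H^2Q)$ and $\sigma=\delta/(2QL)$. The algorithm then reaches distance $\epsilon$ with $O(m^2\log^2(2mHLQ/\epsilon))$ calls. Since $\omega$ is used at only one scale, the theorem also tolerates sufficiently small atoms.

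The proof is in Appendix C and rests on the following lemma. Its bounds do not depend on $k$, because step 6 moves the target back to within $\delta$ of the achievable set.

**Lemma 4.5 (One Stage).** *Under the assumptions of Theorem 4.4, every completed stage $k$ satisfies*

- *(a) $0\le\langle v_{k+1},x-z_k\rangle\le H\kappa+9H\delta$ for all $x\in K_{M_{k+1}}$;*
- *(b) $\|z_{k+1}-z_k\|_{E_k}\le13\delta+26QH\delta/\kappa$.*

**Memory.** The output and all its masks are described by at most $m+1$ policies, $m$ critics and $m$ thresholds. The critics must be kept if the policies consult their masks at execution time. During training, $\mathtt{Nearest}$ temporarily holds $O(m\log(2Q/\delta))$ further policies.

Without critics, the same oracle still removes the lottery.

**Theorem 4.6 (Reduction Without Critics).** *Let the gate be $L$-regular, let the oracle satisfy (3) with $\delta\le Q$, and let $\mu_0$ be any policy. Fix $N\ge1$, and suppose that differences of measurement vectors can be estimated within $QL/N$. Then $N$ oracle calls give a gated combination $\pi$ of $N$ pure policies with*
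$$\|c(\pi)-c(\mu_0)\|\le2L\delta+4QL/\sqrt N.$$

One may take $\mu_0$ to be the output of C2RL. The proof, in Appendix D, uses the approachability argument of Blackwell (1956).

## 5 Conclusion

The bound of $m+1$ policies does not depend on the linearity of mixed policies. With finitely many actions and an oracle optimal from every state, it holds for every atomless gate. Finding the combination can be exponentially hard when policies are trained separately. With a regular gate, masks, start distributions and accurate critics, a gated solution of the same size takes $\widetilde O(m^2)$ calls.

Our results concern constraints in expectation, and we have not tested the algorithms experimentally. We leave open whether $m+1$ policies can be found efficiently without critics.

## A Proof of Theorem 4.1

Let $E$ be the linear space parallel to the affine hull of $K$, and let $d=\dim E\le m$. If $d=0$, use $\pi_0$. Otherwise choose a polytope $Y\subset E$ with the origin in its interior. Fix $\rho>0$, and triangulate $\partial Y$ so finely that $y/\|y\|$ varies by at most $\rho$ on each simplex. Coning from the origin triangulates $Y$.

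**A continuous family of policies.** Number the vertices $y_0=0,y_1,\dots,y_J$. Assign $\pi_0$ to $y_0$, and assign the oracle's answer for $y_j/\|y_j\|$ to each other vertex. A point $y\in Y$ has barycentric coordinates $w_0(y),\dots,w_J(y)$. They are continuous, and at most $d$ of $w_1(y),\dots,w_J(y)$ are nonzero.

Give the assigned policies consecutive intervals of these lengths, in the fixed vertex order. Let $\Phi(y)$ be the measurement vector of the resulting gated policy.

Replacing $w$ by $w'$ moves each threshold by at most $\|w-w'\|_1$. The two policies thus agree outside $J$ intervals of at most that length. By (2), their values differ by at most $2QJ\omega(\|w-w'\|_1)$. Hence $\Phi$ is continuous.

**The boundary.** Let $y\in\partial Y$ and $\lambda=y/\|y\|$. Then $w_0(y)=0$, and every policy in use answers a query within $\rho$ of $\lambda$. Both $q^*_\lambda(s,a)$ and $V^*_\lambda(s)$ are $Q$-Lipschitz in $\lambda$, being infima of linear functions of norm at most $Q$. Every action of the gated policy therefore satisfies $q^*_\lambda-V^*_\lambda\le\delta+2Q\rho$. By (1),
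$$\langle\lambda,\Phi(y)\rangle\le\inf_{x\in K}\langle\lambda,x\rangle+H(\delta+2Q\rho).\tag{5}$$

**The fixed point.** Let $r:E\to Y$ be the radial retraction. By Brouwer's theorem, the map $y\mapsto r(y+\Phi(y)-z)$ has a fixed point $y$. Either $\Phi(y)=z$, or $y\in\partial Y$ and $\Phi(y)-z$ is a positive multiple of $y$. In the second case, (5) gives
$$0<\|\Phi(y)-z\|=\langle\lambda,\Phi(y)-z\rangle\le H(\delta+2Q\rho)-\Big(\langle\lambda,z\rangle-\inf_{x\in K}\langle\lambda,x\rangle\Big).$$
The last bracket is nonnegative, so $\rho\le\eta/(2QH)$ proves the first claim.

If $z$ is in the relative interior, the bracket has a positive lower bound over all unit $\lambda\in E$. For $\delta=0$ and small $\rho$, the second case is then impossible.

Finally, suppose that $\delta=0$ and there are finitely many oracle answers. The values of the permitted gated combinations form a finite union of continuous images of compact sets of thresholds. This union is closed and contains points arbitrarily near $z$, so it contains $z$. ∎

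## B Proof of Theorem 4.2

We use the following result of Babichenko (2016), which extends Hirsch et al. (1989) to randomized algorithms.

*There are absolute constants $\Lambda\ge1$ and $\epsilon_0,c_2>0$ such that the following holds for large $m$. Suppose that a randomized algorithm, given any $f:[0,1]^m\to[0,1]^m$ that is $\Lambda$-Lipschitz in the maximum norm, finds $x$ with $\|f(x)-x\|_\infty\le\epsilon_0$ with probability at least $1/2$. Then it evaluates $f$ at least $2^{c_2m}$ times in the worst case.*

**The MDP.** Put $n=m+1$. Let $\zeta\le1/4$ be a small positive absolute constant, and set
$$N=\lceil12n\zeta^{-2}\log(2n^2/\zeta)\rceil,\qquad\gamma=1-1/(2N).$$
The actions are $0,\dots,m$. Put $e_0=0$. For a distribution $w$ on actions, define $\chi(w)\in[0,1]^m$ by clipping each $w_a/w_0-1$, $a\ge1$, to $[0,1]$. Set $\chi(w)=0$ if $w_0=0$. An episode has three parts.

1. During steps $0,\dots,N-1$, the MDP counts the actions. Let $\hat w$ be their empirical distribution.
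2. During steps $N,\dots,2N-1$, until some action has been accepted, the chosen action $a$ is accepted with probability
$$r_0=1,\qquad r_a=\frac1{1+f_a(\chi(\hat w))}\quad(a\ge1).$$
At step $2N-1$, acceptance is forced.
3. At step $2N$, the MDP emits $e_a$ for the accepted action $a$ and enters an absorbing state. All other measurements are zero.

The state holds the time, the counts, the accepted action if any, and the noise. Thus $Q=1$, $H=2N$ and $\gamma^{2N}\ge1/4$. The target is $\gamma^{2N}(1/n,\dots,1/n)$, which the uniform mixture of the constant policies attains.

For any $\lambda$, always playing an action that minimizes $\langle\lambda,e_a\rangle$ is optimal from every state. Before acceptance it secures the best possible outcome, and afterwards actions have no effect. Let the oracle return this constant policy. Its answers do not depend on $f$, and each query to the MDP can be answered with at most one evaluation of $f$.

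**Extracting a fixed point.** A gated combination of constant policies draws independent actions from a distribution $w$ known to the algorithm. Suppose that its value is within $\zeta/(4n^2)$ of the target. If $p_a$ is the probability that $a$ is accepted, then
$$|p_a-1/n|\le\zeta/n\qquad(a=0,\dots,m).\tag{6}$$

Since $r_a\in[1/2,1]$, acceptance is forced with probability at most $2^{1-N}\le\zeta/n$. Conditionally on $\hat w$, the probability of accepting $a$ is therefore within $\zeta/n$ of
$$\psi_a(r)=\frac{w_ar_a}{\sum_bw_br_b}\le2w_a.$$
Together with (6), this gives $w_a\ge1/(4n)$ for every $a$. By the Chernoff bound, with probability at least $1-\zeta/n$ we have $|\hat w_a-w_a|\le\zeta w_a$ for all $a$.

Put $x=\chi(w)$, and let $r^\circ$ be the acceptance probabilities computed from $f(x)$. On the event above, $\|\chi(\hat w)-x\|_\infty=O(\zeta)$, so $r_a=r_a^\circ(1+O(\Lambda\zeta))$. All implied constants are absolute. Averaging over $\hat w$ yields
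$$p_a=\psi_a(r^\circ)(1+O(\Lambda\zeta))+O(\zeta/n).$$
By (6), $\psi_a(r^\circ)=(1+O(\Lambda\zeta))/n$ for all $a$. Dividing by the case $a=0$ gives
$$w_a/w_0-1=f_a(x)+O(\Lambda\zeta).$$
Clipping cannot increase the distance to $f_a(x)\in[0,1]$. Hence $\|x-f(x)\|_\infty=O(\Lambda\zeta)\le\epsilon_0$ for small enough $\zeta$. The cited bound proves the theorem with $c_1=\zeta/16$. ∎

## C Proof of Theorem 4.4

We derive the theorem from Lemmas 4.3 and 4.5, and then prove the lemmas.

By induction, the masks are nested, $\pi_k$ obeys $M_k$, and
$$M_k(s)=\{\pi_i(s)\}\quad\text{when }u(s)\in[\theta_i,\theta_{i+1}),\ i<k.$$
Thus $\pi_k$ equals the gated combination of $\pi_0,\dots,\pi_k$ with interior thresholds $\theta_1,\dots,\theta_k$.

Lemma 4.3 gives $\operatorname{dist}(z_k,K_{M_k})\le\delta$, and hence $\|z_k\|\le2Q$. Since $M_k^{\theta_k}=M_k$, the endpoint $\theta_k$ is always low. Bisection keeps a low left endpoint and a high right endpoint, so it does not need the reports to be monotone. Each stage calls $\mathtt{Nearest}$ $O(\log(2/\sigma))$ times, which gives the stated count.

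Suppose that the output is $\pi_k$, and put $x=c(\pi_k)$. Let $\Pi_i$ be the projection onto $E_i$. If $k=m$, then $\Pi_k=0$. Otherwise $1$ is low and $K_{M_k^1}=\{x\}$. In both cases $\|\Pi_k(x-z_k)\|\le5\delta$.

The vectors $v_1,\dots,v_k$ are an orthonormal basis of $E_k^\perp$. Comparing components along each of them and in $E_k$ shows that
$$x-z_0=\Pi_k(x-z_k)+\sum_{i=0}^{k-1}\Big(\langle v_{i+1},x-z_i\rangle v_{i+1}+\Pi_{i+1}(z_{i+1}-z_i)\Big).$$
The point $x$ belongs to $K_{M_{i+1}}$ for every $i<k$, so Lemma 4.5 bounds each term of the sum. Since $\operatorname{dist}(z_0,\Omega)\le3\delta$,
$$\operatorname{dist}(x,\Omega)\le8\delta+m\Big(H\kappa+9H\delta+13\delta+\frac{26QH\delta}{\kappa}\Big)\le mH\big(10.2\sqrt{Q\delta}+30\delta\big).$$
As $\delta\le Q$, this is at most $41mH\sqrt{Q\delta}$. ∎

**Proof of Lemma 4.3.** The case $E=\{0\}$ is trivial. Otherwise, start with the unit ball of $E$ as the search region. At iteration $t$, let $v_t$ be its centroid. Call $\mathtt{Oracle}(M,v_t,\beta)$, and let $x_t$ estimate the answer's measurement vector. If $\|x_t-z\|_E=0$, return this answer. Otherwise keep the part of the region where $\langle v-v_t,x_t-z\rangle\ge0$.

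A cut through the centroid retains at most a fraction $1-1/e$ of the volume (Grünbaum, 1960). After $\lceil3m\log(8Q/\delta)\rceil$ iterations, the remaining fraction is less than $(\delta/(8Q))^{\dim E}$.

Choose $\hat x\in\operatorname{conv}\{x_t\}$ minimizing $\|\hat x-z\|_E$, and let $\mu$ be the corresponding mixture. Then $\|\hat x-c(\mu)\|\le\delta$. Define
$$g(v)=\min_t\langle v,x_t-z\rangle,\qquad b=\max_t\langle v_t,x_t-z\rangle.$$
By the minimax theorem, $D$ is the maximum of $g$ on the unit ball of $E$. Every point of that ball with $g(v)\ge b$ survives all cuts. The function $g$ is $4Q$-Lipschitz. If $D>b+\delta$, the ball shrunk by the factor $\delta/(8Q)$ towards a maximizer of $g$ would survive, contradicting the volume bound. Hence $D\le b+\delta$.

For the query $v$ attaining $b$, the oracle and evaluation guarantees give
$$D\le\inf_{x\in K_M}\langle v,x-z\rangle+3\delta\le\operatorname{dist}_E(z,K_M)+3\delta.$$
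If $D>3\delta$, the infimum is positive, and $v/\|v\|$ is the required direction.

To find $z_0$, put $\Omega'=\{y\in\Omega:\|y\|\le Q\}$ and run the procedure on $K-\Omega'$ with $E=\mathbb R^m$ and $z=0$. At each query, subtract from $x_t$ a maximizer of $\langle v_t,\cdot\rangle$ over $\Omega'$. This needs no additional RL calls. Feasibility gives $0\in K-\Omega'$, so $D\le3\delta$. The resulting combination of the estimates $x_t$ is the required $z_0$. ∎

**Proof of Lemma 4.5.** Write $z=z_k$, $E=E_k$, $v=v_{k+1}$, $\pi=\pi_{k+1}$ and $\hat q=\hat q_{k+1}$. All values refer to the cost $\langle v,c\rangle$, and optimal values refer to the mask $B$.

*After freezing.* Since $\tau^-$ is low, $\operatorname{dist}_E(z,K_{M_k^{\tau^-}})\le5\delta$. Take any policy obeying $M_k^{\tau^-}$, and switch permanently to $\pi_k$ when the gate first enters $[\tau^-,\tau^+)$. The new policy obeys $B$, and by (2) its value moves by at most $2Q\omega(\sigma)\le\delta$. With Lemma 4.3, this gives
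$$\operatorname{dist}_E(z,K_B)\le6\delta,\qquad\|c(\mu)-z\|_E\le10\delta.\tag{7}$$
Since $v\in E$ separates $z$ from $K_B$,
$$0\le\mathbb E_\beta V^*-\langle v,z\rangle\le6\delta,\qquad\langle v,c(\mu)\rangle-\mathbb E_\beta V^*\le10\delta.\tag{8}$$
Put $G=V^\pi-V^*\ge0$. By (3) and the choice of $\nu$,
$$\mathbb E_\mu\sum_t\gamma^tG(s_t)\le H\delta.\tag{9}$$
In particular, $\mathbb E_\beta G\le H\delta$.

*Part (a).* The lower bound follows from $K_{M_{k+1}}\subset K_B$. Every retained action satisfies
$$q^\pi(s,a)-V^\pi(s)\le\kappa+2e(s).$$
By (1) and (4), every $x\in K_{M_{k+1}}$ has $\langle v,x\rangle\le\mathbb E_\beta V^\pi+H\kappa+2H\delta$. By (8) and (9), $\mathbb E_\beta V^\pi\le\langle v,z\rangle+6\delta+H\delta$. Since $H\ge1$, part (a) follows.

*Part (b).* For $a\in B(s)$, define
$$R(s,a)=q^\pi(s,a)-V^*(s)+2e(s).$$
Equivalently,
$$R(s,a)=\big(q^*(s,a)-V^*(s)\big)+\gamma\,\mathbb E[G(s')\mid s,a]+2e(s),$$
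so $R\ge0$. Bounding the three terms by (1) and (8), by (9), and by (4), respectively, gives
$$\mathbb E_\mu\sum_t\gamma^tR(s_t,a_t)\le10\delta+H\delta+2H\delta\le13H\delta.$$
If the filter removes $a$, then
$$\kappa<\hat q(s,a)-\hat q(s,\pi(s))\le q^\pi(s,a)-V^\pi(s)+2e(s)\le R(s,a).$$

Let $T$ be the first time that $\mu$ proposes a removed action. The last two displays imply $\mathbb E\gamma^T\le13H\delta/\kappa$. Following $\mu$ before $T$ and $\pi$ from $T$ onwards obeys $M_{k+1}$. By (2) and (7),
$$\operatorname{dist}_E(z,K_{M_{k+1}})\le10\delta+26QH\delta/\kappa.$$
The call to $\mathtt{Nearest}$ in step 6 adds at most $3\delta$, which proves (b). ∎

## D Proof of Theorem 4.6

Let $I_k=[(k-1)/N,k/N)$ and $M_0\equiv\mathcal A$. We construct masks $M_k$ and history-dependent policies $\mu_k$ obeying them. Write $d_k=c(\mu_k)-c(\mu_0)$.

At stage $k=1,\dots,N$, run $\mu_{k-1}$ and let $T=T_{I_k}$. Put $p=\mathbb E\gamma^T\le L/N$ and
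$$\nu=p^{-1}\,\mathbb E\big[\gamma^T\mathbf 1\{s_T\in\cdot\}\big].$$
This distribution can be sampled by stopping the run with probability $1-\gamma$ after each step and rejecting runs that miss $I_k$. Let $y$ estimate $d_{k-1}$ within $\xi=QL/N$, and set
$$\pi_k=\mathtt{Oracle}(M_{k-1},y/\|y\|,\nu).$$
If $p=0$ or $y=0$, take any pure policy obeying $M_{k-1}$.

Obtain $M_k$ from $M_{k-1}$ by allowing only $\pi_k(s)$ when $u(s)\in I_k$. Let $\mu_k$ follow $\mu_{k-1}$ before $T$ and $\pi_k$ from $T$ onwards. It obeys $M_k$.

Put $\Delta=d_k-d_{k-1}$. By (2), $\|\Delta\|\le2Qp$. The continuation of $\mu_{k-1}$ from time $T$ obeys $M_{k-1}$, so its conditional cost is at least $V^*(s_T)$. Guarantee (3) therefore gives $\langle y,\Delta\rangle\le p\delta\|y\|$. Using $\delta\le Q$,
$$\langle d_{k-1},\Delta\rangle\le p\delta\|d_{k-1}\|+3Qp\xi.$$
Expanding the square yields
$$\|d_k\|^2\le\|d_{k-1}\|^2+\frac{2L\delta}{N}\|d_{k-1}\|+\frac{10Q^2L^2}{N^2}.$$
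Since $d_0=0$, the number $d=\max_k\|d_k\|$ satisfies $d^2\le2L\delta d+10Q^2L^2/N$. Hence $d\le2L\delta+4QL/\sqrt N$.

The mask $M_N$ allows exactly one action at each state. Thus $\mu_N$ has the same measurement vector as the gated combination of $\pi_1,\dots,\pi_N$ on $I_1,\dots,I_N$. ∎
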